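# Sharp Accuracy Limits of Feasible-Set Reshaping in Optimization-Based Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feasible-set reshaping makes a quadratic-program-based (QP-based) controller Lipschitz continuous by replacing its feasible set with a polyhedron that has a constant constraint matrix. This paper determines how many rows the matrix needs for the reshaped controller to stay within $\eta$ of the original one. The input dimension $n\ge2$ is fixed, the primary input is bounded, and the error is the worst case over convex feasible sets that contain a fixed ball around the known feasible point. For $n\ge3$, the rule of Wu et al. (2025) needs $\Theta(\eta^{-2(n-1)})$ rows under its best tuning. The best rule that reshapes one half-space at a time needs $\Theta(\eta^{-3(n-1)/2})$ rows, and two affine constraints already force this number. The best of all rules needs $\Theta(\eta^{-(3n-4)/2})$ rows, where the lower bound uses $O(\eta^{-(n-2)/2})$ affine constraints. Both optimal orders are attained by explicit rules that retain feasibility and Lipschitz continuity.

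**Keywords:** Optimization-based control, feasible-set reshaping, approximation error, lower bounds.

## 1. Introduction

A QP-based controller projects a primary control input onto a state-dependent set of admissible inputs (Ames et al., 2017). The projection changes the primary input as little as possible, but it need not be Lipschitz in the state, even when the constraints are strictly feasible (Robinson, 1982; Mestres et al., 2025).

Feasible-set reshaping removes this defect by projecting onto an inner polyhedron with a constant constraint matrix (Wu et al., 2023). Wu et al. (2025) extend the method to convex quadratic constraints. They represent the feasible set by half-spaces, reshape each half-space, and intersect the results. They prove feasibility, the linear independence constraint qualification (LICQ) at points with at most $n$ active constraints, and a Lipschitz estimate based on Hager (1979). Agrawal et al. (2025) use an inscribed ball instead. Neither of the last two papers bounds the distance between the reshaped and original controllers.

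Polytopes with prescribed normals are usually assessed in the Hausdorff metric (Rieger, 2021; Houska et al., 2026). With $N$ normals, the Hausdorff error is of order $N^{-1/(n-1)}$. Since projections are Hölder continuous in the set with exponent $1/2$ (Attouch and Wets, 1993), this suggests a controller error of order $N^{-1/(2(n-1))}$. Gradient estimates for max-affine approximation are also known, but they choose the slopes after seeing the function (Park and Kim, 2026). To my knowledge, the optimal controller error for a constant matrix has not been determined.

This paper determines it up to constant factors, in each fixed dimension, for bounded primary inputs and a uniformly strictly feasible point. For $n\ge3$, the existing rule achieves exactly the Hölder rate. A different closed-form rule for each half-space improves the error to $N^{-2/(3(n-1))}$, which is optimal for that architecture. Treating the constraints jointly improves it to $N^{-2/(3n-4)}$. No choice of matrix and right-hand side does better when the number of constraints is unrestricted.

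**Preliminaries and Notations.** We write $|\cdot|$ for the Euclidean norm, $\mathbb B$ for the closed unit ball of $\mathbb R^n$, and $\mathbb S$ for its boundary. A cap is a ball in $\mathbb S$ for the angular distance $\angle$. For a closed convex set $Q$, the projection onto $Q$ is $\Pi_Q$, and $h_Q(l)=\sup_{u\in Q}l\cdot u$. Positive constants $c,C,\eta_0$ depend only on $n$ and may change between occurrences. Constants in $\Theta(\cdot)$ may also depend on the bound $R$ introduced below.

## 2. Problem Formulation

Consider a plant $\dot x=f(x,u)$ with $u\in\mathbb R^n$, $n\ge2$, a closed convex feasible set $\mathcal U(x)$, a known feasible input $u_s(x)$, and a primary input $u_c$.

**Assumption 1.** There are constants $r>0$ and $R\ge4$ such that $u_s(x)+r\mathbb B\subseteq\mathcal U(x)$. The primary input ranges over $u_s(x)+Rr\mathbb B$.

**Remark 1.** Some feasibility margin is needed. In Example 1 of Wu et al. (2025), the original controller has a jump of size one, so every continuous controller has worst-case error at least $1/2$.

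Translate and scale so that $u_s=0$ and $r=1$. Every half-space containing the feasible set can then be written as $\alpha\cdot u\le1$ with $|\alpha|\le1$. A *description* is a nonempty set $\mathcal A\subseteq\mathbb B\setminus\{0\}$, and it defines

$$
\mathcal U(\mathcal A)=\{u:\gamma(u)\le1\},\qquad \gamma(u)=\sup_{\alpha\in\mathcal A}\alpha\cdot u. \tag{1}
$$

An affine constraint contributes one element to $\mathcal A$. A quadratic constraint may contribute all its linearizations, as in Wu et al. (2025). The state enters only through $\mathcal A$.

A *rule* consists of a constant matrix $A_L$ with unit rows $l_1,\dots,l_N$ and a map $\mathcal A\mapsto b_L(\mathcal A)\in\mathbb R^N$ such that

$$
0\in\mathcal U_L(\mathcal A):=\{u:A_Lu\le b_L(\mathcal A)\}\subseteq\mathcal U(\mathcal A). \tag{2}
$$

The rule is *separable* if $b_L(\mathcal A)=\inf_{\alpha\in\mathcal A}\phi(\alpha)$, entry by entry, for some function $\phi$. No regularity of $b_L$ or $\phi$ is assumed. Define

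$$
\operatorname{err}(\mathcal A)=\sup_{|u_c|\le R}\big|\Pi_{\mathcal U_L(\mathcal A)}u_c-\Pi_{\mathcal U(\mathcal A)}u_c\big|. \tag{3}
$$

The *error of the rule* is the supremum of (3) over all descriptions. We seek the least $N$ for which it can be at most $\eta$.

Wu et al. (2025) impose three conditions on $A_L$, with a parameter $c_A=\cos\theta\in(0,1)$:

- **(a)** the rows have unit length;
- **(b)** every $n$ rows are linearly independent;
- **(c)** for each $a\in\mathbb S$, at least $n$ rows lie within angle $\theta$ of $a$, and $a$ is a nonnegative combination of these rows.

All matrices constructed below satisfy (a)–(c). The smallest such matrix has $\Theta(\theta^{-(n-1)})$ rows, by Lemma 1 in Appendix A.1.

The following example shows that the Hausdorff error and the controller error can have different orders.

**Example 1.** Inscribe a regular $N$-gon in the disc $2\mathbb B\subset\mathbb R^2$. Their Hausdorff distance is asymptotic to $\pi^2/N^2$. Let $u_c$ be a vertex plus the unit normal of an adjacent edge. Then the distance between its two projections is asymptotic to $2\pi/(3N)$.

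## 3. The Attainable Accuracy of Reshaping

### 3.1 The Existing Rule

Put $a=\alpha/|\alpha|$ and $\beta=1/|\alpha|$. The rule of Wu et al. (2025) is the separable rule

$$
[\phi(\alpha)]_i=\max\{\beta\,l_i\cdot a,\ (\beta+k_\phi)c_A-k_\phi\,l_i\cdot a\}, \tag{4}
$$

where $k_\phi>0$. This is their equation (15), since the first term attains the maximum exactly when $l_i\cdot a\ge c_A$. Their Theorem 1 gives (2).

**Theorem 1.** *Let $A_L$ satisfy (a)–(c), and consider the rule (4).*

- ***Upper bound:*** *If $\theta\le R^{-2}$ and $k_\phi=1/\theta$, its error is at most $R^2\sqrt\theta$.*
- ***Lower bound:*** *If $n\ge3$, then for every $\theta$ and $k_\phi$, some description with at most three elements has error greater than $\frac1{20}\sqrt{\min\{\theta,1/4\}}$.*

The proof is given in Appendix A.2. The lower bound exploits the fact that (4) always keeps the point $\beta a$ of each half-space.

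### 3.2 Reshaping One Half-Space at a Time

For $0<\lambda\le1/(2R^2)$, replace the half-space $\alpha\cdot u\le1$ by

$$
D_\alpha=\{u:\alpha\cdot u+\lambda|u|^2\le1\},\qquad D=\bigcap_{\alpha\in\mathcal A}D_\alpha\subseteq\mathcal U(\mathcal A). \tag{5}
$$

The set $D_\alpha$ is a ball with center $o_\alpha=-\alpha/(2\lambda)$ and radius $r_\alpha=\sqrt{|\alpha|^2+4\lambda}/(2\lambda)\le1/\lambda$.

Similar balls, with unit constraint normals, appear in Section III-C of Agrawal et al. (2025). Here the constraints are normalized to have right-hand side one. The single map $u\mapsto u/(1-\lambda|u|^2)$ then takes all the spheres to their hyperplanes on $R\mathbb B$. This avoids the square-root loss.

**Proposition 1.** *For every description and every $|v|\le R$,*

$$
|\Pi_Dv-\Pi_{\mathcal U(\mathcal A)}v|\le5R^3\lambda .
$$

The proof is given in Appendix A.3. Approximating each ball by a polyhedron gives the separable rule

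$$
[\phi(\alpha)]_i=\frac{c_A\sqrt{|\alpha|^2+4\lambda}-l_i\cdot\alpha}{2\lambda},\qquad \lambda=\theta^{2/3}. \tag{6}
$$

**Theorem 2.** *Let $n\ge2$.*

- ***Upper bound:*** *If $A_L$ satisfies (a)–(c) and $\theta^{2/3}\le1/(2R^2)$, then (6) satisfies (2) and has error at most $6R^3\theta^{2/3}$.*
- ***Lower bound:*** *Let $0<\eta\le\eta_0$. Every separable rule with error at most $\eta$ on all descriptions with at most two elements has $N\ge c\,\eta^{-3(n-1)/2}$.*

The proof is given in Appendix A.4. The lower bound does not require (b) or (c).

### 3.3 Reshaping All Constraints Jointly

To go further, intersect the balls before passing to a polyhedron:

$$
[b_L(\mathcal A)]_i=h_D(l_i). \tag{7}
$$

Each entry is the value of a convex program. The matrix will be chosen so that every spherical arc with endpoints at least $\lambda$ apart passes within $\lambda^{3/2}$ of a row. This takes fewer rows than placing one within $\lambda^{3/2}$ of every unit vector.

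**Theorem 3.** *Let $n\ge2$.*

- ***Upper bound:*** *For $0<\lambda\le1/(2R^2)$, there is a matrix satisfying (a)–(c), with $N\le C\lambda^{-(3n-4)/2}$, for which (7) satisfies (2) and has error at most $6R^3\lambda$.*
- ***Lower bound:*** *Let $0<\eta\le\eta_0$ and $m\ge2$. Every rule with error at most $\eta$ on all descriptions with at most $m$ elements has*

$$
N\ge c\,\eta^{-(n-1)}\min\{m,\eta^{-(n-2)/2}\}. \tag{8}
$$

The proof is given in Appendix A.5. The lower bound allows $b_L$ to be chosen optimally for each feasible set, and again does not require (b) or (c).

The new rules retain the regularity for which reshaping was introduced.

**Proposition 2.** *For the rules in Theorems 2 and 3, LICQ holds at every feasible point with at most $n$ active constraints. The controller $(\mathcal A,u_c)\mapsto\Pi_{\mathcal U_L(\mathcal A)}u_c$ is Lipschitz when descriptions are compared in the Hausdorff distance.*

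The proof is given in Appendix A.6.

**Remark 2.** For finitely many affine constraints, Lipschitz coefficients $\alpha(x)$ give a Lipschitz description. A convex quadratic constraint $g\le0$ with $g(0)<0$ can be described by the nonzero points of the polar of $\{g\le0\}\cap2R\mathbb B$. The truncation does not change the original controller. This description is locally Lipschitz in the coefficients of $g$, because any zero of $g$ along a ray in $2R\mathbb B$ has radial slope at least $|g(0)|/(2R)$.

## 4. Comparison of the Rules

Theorems 1–3 and Lemma 1 give the following.

**Corollary 1.** *Fix $n\ge2$ and $R\ge4$. As $\eta\to0$, the least number of rows that permits error at most $\eta$ is as follows.*

| Class of rules | Rows needed | Order for $n=3$ | Affine constraints in the lower bound |
|---|---|---|---|
| Rule (4), for $n\ge3$ | $\Theta(\eta^{-2(n-1)})$ | $\eta^{-4}$ | $3$ |
| Separable rules | $\Theta(\eta^{-3(n-1)/2})$ | $\eta^{-3}$ | $2$ |
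| All rules | $\Theta(\eta^{-(3n-4)/2})$ | $\eta^{-5/2}$ | $O(\eta^{-(n-2)/2})$ |

For $n\ge3$, replacing (4) by (6) saves a factor of order $\eta^{-(n-1)/2}$. In every dimension, giving up separability saves a further factor of order $\eta^{-1/2}$. In the plane, the optimal errors are therefore $\Theta(N^{-2/3})$ for separable rules and $\Theta(N^{-1})$ for joint rules.

## 5. Conclusion

Under a fixed feasibility margin and bounded primary inputs, this paper has determined the worst-case accuracy of constant-matrix reshaping in each fixed dimension, for both separable and unrestricted rules. The Lipschitz constants of the new controllers depend on the matrix and have not been optimized. Two orders are not determined here: that of rule (4) for $n=2$, and that of the best joint rule for a bounded number of constraints when $n\ge3$.

## Appendix A. Proofs

The state plays no further role, so $x$ and $y$ now denote points of $\mathbb R^n$. If a closed convex set $Q$ contains $0$, then $|\Pi_Qv|\le|v|$ and $|v-\Pi_Qv|\le|v|$. We use these bounds throughout.

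### A.1 Auxiliary Lemmas

**Lemma 1.** *Conditions (a) and (c) imply $N\ge c\theta^{-(n-1)}$. Conversely, (c) holds if every open cap of radius $\theta/2$ contains a row. Hence (a)–(c) can be met with $N\le C\theta^{-(n-1)}$.*

*Proof.* Under (c), the caps of radius $\theta$ around the rows cover $\mathbb S$. Comparing areas proves the first claim.

For the converse, let $a,w\in\mathbb S$ with $a\cdot w\ge0$. Move from $a$ toward $w$ through the angle $\min\{\theta/2,\angle(a,w)\}$. The open cap of radius $\theta/2$ around the resulting point contains a row $l$. This row satisfies $\angle(l,a)<\theta$ and $l\cdot w>0$. Since $w$ is arbitrary, the rows within $\theta$ of $a$ span $\mathbb R^n$. By Farkas' lemma, their cone contains $a$.

Finally, take a $\theta/4$-net of $\mathbb S$ of size at most $C\theta^{-(n-1)}$ and perturb it slightly to obtain (b). ∎

The next lemma is a form of the classical Hölder estimate for projections.

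**Lemma 2.** *Let $0\in P\subseteq Q$ be closed convex sets, and suppose $\kappa\Pi_Qv\in P$ with $0\le\kappa\le1$. Then $|\Pi_Pv-\Pi_Qv|\le\sqrt{1-\kappa}\,|v|$.*

*Proof.* Put $x=\Pi_Qv$ and $y=\Pi_Pv$. Then $(v-x)\cdot(y-x)\le0$ and $(v-y)\cdot(\kappa x-y)\le0$. Adding gives $|x-y|^2\le(1-\kappa)(v-y)\cdot x\le(1-\kappa)|v|^2$. ∎

For a polyhedron $P=\{A_Lu\le b\}$ with $b>0$, define

$$
\gamma_P(u)=\max_i\frac{l_i\cdot u}{b_i}.
$$

We say that $u$ *hits* a row if that row attains this maximum. The next lemma converts controller accuracy into information about the rows that are hit.

**Lemma 3.** *Let $\mathcal A$ be finite, let $P=\mathcal U_L(\mathcal A)$ satisfy (2), and suppose $\operatorname{err}(\mathcal A)\le\eta\le1/10$. Then $b>0$. If $0<|u|\le3\gamma(u)$, then*

$$
\gamma(u)\le\gamma_P(u)\le\gamma(u)/(1-\eta). \tag{A.1}
$$

*Suppose in addition that $\alpha\in\mathcal A$ satisfies*

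$$
(\alpha-\alpha')\cdot u>2\eta\,|\alpha-\alpha'|\,\gamma(u)\qquad\text{for all }\alpha'\in\mathcal A\setminus\{\alpha\}. \tag{A.2}
$$

*Then every row hit by $u$ makes an angle of at most $2\eta$ with $\alpha$.*

*Proof.* Let $\mathcal U=\mathcal U(\mathcal A)$ and $K=\mathcal U\cap R\mathbb B$. Every point of $K$ is within $\eta$ of $P$, and $K\supseteq\mathbb B$. Hence

$$
h_K(l_i)\le b_i+\eta\le b_i+\eta h_K(l_i).
$$

This gives $b>0$ and $(1-\eta)K\subseteq P\subseteq\mathcal U$, which proves (A.1).

Normalize $\gamma(u)=1$ and put $y=u/\gamma_P(u)=\kappa u$, where $1-\eta\le\kappa\le1$. A row $l$ hit by $u$ is active at $y$, so $\Pi_P(y+l)=y$. Since $|y+l|\le4\le R$, the point $x=\Pi_{\mathcal U}(y+l)$ satisfies $|x-y|\le\eta$. By (A.2),

$$
(\alpha-\alpha')\cdot x\ge\kappa(\alpha-\alpha')\cdot u-\eta|\alpha-\alpha'|>0.
$$

Thus only $\alpha$ can be active at $x$, and $y+l-x$ is a nonnegative multiple of $\alpha$. This vector is within $\eta$ of $l$, so $\angle(l,\alpha)\le\arcsin\eta\le2\eta$. ∎

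### A.2 Proof of Theorem 1

**Upper bound.** Put $k=1/\theta$ and $\kappa=1-R^2\theta$. By (4), the reshaped half-space contains the ball with center $-ka$ and radius $(\beta+k)c_A$. Let $x\in\mathcal U(\mathcal A)$ with $|x|\le R$. Then

$$
|\kappa x+ka|^2\le R^2+2k\kappa\beta+k^2,
$$

whereas

$$
(\beta+k)^2c_A^2\ge k^2-1+2k\beta(1-\theta^2).
$$

Since $\beta\ge1$, we have $2k\beta(1-\theta^2-\kappa)=2\beta(R^2-\theta)\ge R^2+1$. So $\kappa x$ lies in every one of these balls, and hence in $\mathcal U_L(\mathcal A)$. Lemma 2 gives the bound.

**Lower bound.** Put $\vartheta=\min\{\theta,1/4\}$, $s=\sqrt\vartheta$ and $\eta=s/20$. Suppose that every description with at most three elements has error at most $\eta$. In displayed vectors, coordinates beyond the third are zero.

Choose orthonormal coordinates such that

$$
l_1=a_+\cos\vartheta+a_-\sin\vartheta,\qquad a_\pm=(\pm1,0,1)/\sqrt2 .
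$$

The constraints $\alpha_\pm=a_\pm/\sqrt2$ describe the wedge $|u_1|+u_3\le2$. Let $P$ be its reshaped set. Since $l_1\cdot a_+\ge c_A$, rule (4) imposes

$$
(u_1+u_3)+(u_3-u_1)\tan\vartheta\le2
$$

on $P$. Together with $u_3-u_1\le2$, this gives $u_3\le2-\tan\vartheta\le2-\vartheta$ on $P$.

Take $v=(0,s,3)$. Its projection onto the wedge is $x=(0,s,2)$. Therefore $y=\Pi_Pv$ satisfies $|y-x|\le\eta$ and $y_3\le2-\vartheta$.

Add the constraint $\alpha=y/|y|^2$, which is admissible because $|y|\ge1$. By (4), $[\phi(\alpha)]_i\ge l_i\cdot y$ for all $i$. So $y$ remains in the reshaped set and is still the reshaped projection of $v$. The new original projection $x'$ must then satisfy $|x'-y|\le\eta$ and $|x'-x|\le2\eta$.

The optimality condition at $x'$ is

$$
v-x'=\mu_+\alpha_++\mu_-\alpha_-+\mu y,\qquad \mu_\pm,\mu\ge0.
$$

Its second coordinate gives $\mu\le2\eta/(s-\eta)=2/19$. Its third and first coordinates then give

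$$
(\mu_++\mu_-)/2\ge15/19,\qquad |\mu_+-\mu_-|/2\le3\eta .
$$

Both wedge multipliers are therefore positive, so $x'_3=2$. The remaining coordinates of $x'$ form a vector of norm at most $s+2\eta$. Hence

$$
y\cdot(x'-y)=x'\cdot(x'-y)-|x'-y|^2\ge2\vartheta-(s+2\eta)\eta-\eta^2>0.
$$

This contradicts the added constraint $y\cdot x'\le|y|^2$. ∎

### A.3 Proof of Proposition 1

Write $\mathcal U=\mathcal U(\mathcal A)$ and $x=\Pi_Dv$. If $x=v$, both projections equal $v$. Otherwise, since $D=\{\gamma+\lambda|\cdot|^2\le1\}$ and $0$ is strictly feasible,

$$
v-x=\mu(\alpha+2\lambda x),\qquad \alpha\cdot x=\gamma(x)=1-\lambda|x|^2, \tag{A.3}
$$

for some $\mu>0$ and $\alpha\in\partial\gamma(x)$. In particular, $|\alpha|\le1$ and $\alpha\cdot u\le\gamma(u)$ for all $u$. Taking the inner product with $x$ gives $\mu\le(v-x)\cdot x\le R^2/4$.

Put $x'=x/\gamma(x)$. Since $\gamma(x)\ge1/2$, we have $|x'-x|\le2\lambda R^3$. Moreover, $x'\in\mathcal U$, and $\alpha\cdot x'=1\ge\alpha\cdot u$ on $\mathcal U$. Thus $x'=\Pi_{\mathcal U}(x'+\mu\alpha)$. Projections are nonexpansive, so

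$$
|\Pi_{\mathcal U}v-x|\le|v-x'-\mu\alpha|+|x'-x|\le2|x'-x|+2\lambda\mu|x|\le5\lambda R^3. \qquad∎
$$

### A.4 Proof of Theorem 2

**Upper bound.** For one half-space, (6) gives the polyhedron

$$
P_\alpha=\{u:l_i\cdot(u-o_\alpha)\le c_Ar_\alpha\ \text{ for all }i\}.
$$

Every direction is within $\theta$ of a row, so $P_\alpha\subseteq D_\alpha$. Also, $P_\alpha$ contains the concentric ball of radius $c_Ar_\alpha$, which is

$$
\{u:\alpha\cdot u+\lambda|u|^2\le1-\lambda r_\alpha^2\sin^2\theta\}.
$$

Put $\delta=\theta^2/\lambda$. As $\lambda r_\alpha^2\sin^2\theta\le\delta$, this ball contains $(1-\delta)D_\alpha$. Intersecting over $\alpha$ gives

$$
(1-\delta)D\subseteq\mathcal U_L(\mathcal A)\subseteq D.
$$

This proves (2). Lemma 2 and Proposition 1 bound the error by $R\sqrt\delta+5R^3\lambda\le6R^3\theta^{2/3}$.

**Lower bound: setup.** Fix $a\in\mathbb S$. We show that the cap of radius $12\eta$ around $a$ contains at least $c\eta^{-(n-1)/2}$ rows. The claim then follows by packing $c\eta^{-(n-1)}$ disjoint such caps.

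Let $\gamma_\alpha$ be the function $\gamma_P$ for $P=\mathcal U_L(\{\alpha\})$, and put $E_\alpha(u)=\gamma_\alpha(u)-\alpha\cdot u$. Let $X=2a+\frac12\mathbb B$. For $x\in X$ and a unit vector $a'$ within $10\eta$ of $a$, the half-space through $x$ with normal $a'$ has coefficient $\alpha=a'/(a'\cdot x)\in\mathbb B$. Define

$$
E(x,a')=E_\alpha(x)=\gamma_\alpha(x)-1.
$$

On $x+\frac1{10}\mathbb B$ we have $|u|\le3\alpha\cdot u$, so (A.1) gives $0\le E_\alpha\le2\eta$ there. Being convex, $E_\alpha$ is $40\eta$-Lipschitz on $x+\frac1{20}\mathbb B$.

**Comparing nearby normals.** Let $\mathcal N=\{a'\in\mathbb S:5\eta\le\angle(a,a')\le10\eta\}$. We claim that

$$
|E(x,a')-E(x,a)|\le C\eta^2\qquad(x\in X,\ a'\in\mathcal N). \tag{A.4}
$$

Let $\alpha,\alpha'$ be the two half-spaces through $x$ with these normals, in either order. Then $|\alpha-\alpha'|\le C\eta$. The point

$$
u=x+3\eta\,\frac{\alpha-\alpha'}{|\alpha-\alpha'|}
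$$

satisfies (A.2) for the description $\{\alpha,\alpha'\}$. By separability, its reshaped set $P$ has $\gamma_P(u)=\max\{\gamma_\alpha(u),\gamma_{\alpha'}(u)\}$.

Suppose that $\gamma_{\alpha'}(u)\ge\gamma_\alpha(u)$. A row hit by $u$ for $\{\alpha'\}$ is then also hit for $\{\alpha,\alpha'\}$. Applying Lemma 3 to both descriptions places this row within $2\eta$ of both normals. This is impossible, since they are at least $5\eta$ apart. Therefore

$$
E_{\alpha'}(u)<E_\alpha(u)+3\eta|\alpha-\alpha'|.
$$

The Lipschitz bound gives $E_{\alpha'}(x)\le E_\alpha(x)+C\eta^2$. Exchanging the two half-spaces proves (A.4).

**Choosing a common test point.** We use a quadratically penalized maximum, as in the theory of viscosity solutions (Crandall et al., 1992). Put

$$
W(x,a')=E(x,a')-64\eta|x-2a|^2.
$$

Choose $x_0\in X$ with $W(x_0,a)\ge\sup_XW(\cdot,a)-\eta^2$. Since $W(2a,a)\ge0$ and $E\le2\eta$, we have $|x_0-2a|\le1/4$. By (A.4),

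$$
W(x,a')\le W(x_0,a')+C\eta^2\qquad(x\in X,\ a'\in\mathcal N). \tag{A.5}
$$

For $a'\in\mathcal N$, put $\alpha'=a'/(a'\cdot x_0)$, and let $l(a')$ be a row hit by $x_0$ for $\{\alpha'\}$. By Lemma 3, it lies within $12\eta$ of $a$, so $1\le l(a')\cdot x_0\le3$. This row divided by its right-hand side is

$$
g(a')=\big(1+E(x_0,a')\big)\frac{l(a')}{l(a')\cdot x_0}, \tag{A.6}
$$

which is a subgradient of $\gamma_{\alpha'}$ at $x_0$.

Let $\zeta\perp a'$ with $|\zeta|=\sqrt\eta$. Then $x_0+\zeta\in X$ lies on the same hyperplane $\alpha'\cdot u=1$, and so

$$
E(x_0+\zeta,a')\ge E(x_0,a')+g(a')\cdot\zeta .
$$

Put $g_0=128\eta(x_0-2a)$, which does not depend on $a'$. Inequality (A.5) yields $(g(a')-g_0)\cdot\zeta\le C\eta^2$ for every such $\zeta$. Thus

$$
\operatorname{dist}\big(g(a')-g_0,\ \mathbb Ra'\big)\le C\eta^{3/2}. \tag{A.7}
$$

**Counting rows.** Suppose $l(a')=l(a'')$ for $a',a''\in\mathcal N$. By (A.4) and (A.6), $|g(a')-g(a'')|\le C\eta^2$. The vector $g(a')-g_0$ has norm at least $1/4$, and by (A.7) it is within $C\eta^{3/2}$ of both $\mathbb Ra'$ and $\mathbb Ra''$. Since $\angle(a',a'')\le20\eta$, it follows that $\angle(a',a'')\le C\eta^{3/2}$.

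The annulus $\mathcal N$ contains $c\eta^{-(n-1)/2}$ points whose pairwise angles exceed this bound. They give distinct rows in the required cap. ∎

### A.5 Proof of Theorem 3

**Upper bound: the matrix.** For each coordinate $j$ and each multiple $\tau\in[-1,1]$ of $\lambda/\sqrt n$, take a $\frac12\lambda^{3/2}$-net of $\{u\in\mathbb S:u_j=\tau\}$. Together these nets need at most

$$
C\lambda^{-1}\lambda^{-3(n-2)/2}=C\lambda^{-(3n-4)/2}
$$

points. Add a $\theta/4$-net of $\mathbb S$ with $\theta=\lambda/2$, which does not change this order. After a sufficiently small generic perturbation, Lemma 1 gives (a)–(c).

If the endpoints of a path in $\mathbb S$ are at least $\lambda$ apart, some coordinate changes by at least $\lambda/\sqrt n$. The path therefore meets one of the chosen levels. This proves:

> **(P)** Every path in $\mathbb S$ with endpoints at least $\lambda$ apart passes within distance $\lambda^{3/2}$ of a row.

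**Feasibility and constraint satisfaction.** Let $P$ be the polyhedron given by (7), so that $0\in D\subseteq P$. For $u\in P$ and $\alpha\in\mathcal A$, we have $l_i\cdot(u-o_\alpha)\le r_\alpha$ for all $i$. Hence $|u-o_\alpha|\le r_\alpha/\cos\theta$, which gives

$$
\alpha\cdot u+\lambda|u|^2\le1+\lambda r_\alpha^2\tan^2\theta\le1+\lambda.
$$

If $\alpha\cdot u>1$, then $|u|>1$, contradicting this inequality. So (2) holds.

**Accuracy.** Fix $|v|\le R$, and put

$$
x=\Pi_Dv,\quad y=\Pi_Pv,\quad z=y-x,\quad t=|z|.
$$

By Proposition 1 and $R\ge4$, it suffices to prove $t<6R\lambda$. Suppose that $t\ge6R\lambda$.

Let $w=v-y$ and $w'=v-x=w+z$. Since $x\in P$, we have $w\cdot z\ge0$, so $w'\cdot z\ge t^2$. The unit vector $a=w'/|w'|$ therefore satisfies

$$
a\cdot z\ge t^2/R. \tag{A.8}
$$

In particular, $t\le R$.

The function $F(l)=h_D(l)-l\cdot y$ is sublinear. It is nonnegative on every row and zero on the rows active at $y$. Since $w$ is a nonnegative combination of active rows, $F(w)\le0$.

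Take $\alpha$ from (A.3). The ball $D_\alpha$ contains $D$ and has outer normal $a$ at its boundary point $x$. Thus

$$
h_D(l)\le l\cdot x+(|l|-l\cdot a)/\lambda .
$$

Using $|l|\le(1+|l|^2)/2$ with $l=a+\xi$, we obtain

$$
F(a+\xi)\le-a\cdot z+t|\xi|+\frac{|\xi|^2}{2\lambda}\qquad(\xi\in\mathbb R^n). \tag{A.9}
$$

Some row lies within $\lambda/2$ of $a$. Applying (A.9) to it gives $a\cdot z\le t\lambda/2+\lambda/8\le t/2$. The component of $z$ orthogonal to $a$ therefore has norm at least $t/2$.

For $0\le s\le1/2$, put

$$
p_s=a-\frac sRz=\kappa_sa+\frac sRw,\qquad \kappa_s=1-\frac{s|w'|}R\in[1/2,1].
$$

We have $1/2\le|p_s|\le3/2$, and the endpoints of the path $p_s/|p_s|$ are at least $t/(6R)\ge\lambda$ apart. By (P), there are $s$ and a row $l_i$ such that $|p_s|\,l_i=p_s+\xi$ with $|\xi|\le\frac32\lambda^{3/2}$. Sublinearity, $F(w)\le0$, (A.8) and (A.9) now give

$$
0\le F(p_s+\xi)\le\kappa_sF(a+\xi/\kappa_s)\le\kappa_s\Big(-\frac{t^2}R+3t\lambda^{3/2}+\frac92\lambda^2\Big)<0.
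$$

The last inequality holds because $t^2/R\ge6t\lambda$ and $t\ge6\lambda$. This contradiction proves the upper bound.

**Lower bound: a family of feasible sets.** The construction cuts off independently chosen caps, as in the entropy bound of Dudley (1974), but uses cuts at angles of order $\eta$.

Fix $a\in\mathbb S$ and put $\delta=5\eta$. Choose $e_1,\dots,e_T\in\mathbb S\cap a^\perp$ at pairwise distances at least $5\sqrt\eta$, with

$$
c\min\{m,\eta^{-(n-2)/2}\}\le T\le m-1.
$$

Define

$$
x_t=a+e_t,\qquad \alpha_t=(1-\delta+\delta^2)a+\delta e_t .
$$

For small $\eta$, we have $|\alpha_t|\le1$ and $4\eta<\angle(\alpha_t,a)\le10\eta$. Also,

$$
a\cdot x_t=1,\qquad \alpha_t\cdot x_t=1+\delta^2,\qquad \alpha_s\cdot x_t\le1-\delta^2\quad(s\ne t). \tag{A.10}
$$

For $J\subseteq\{1,\dots,T\}$, let $\mathcal A_J=\{a\}\cup\{\alpha_t:t\in J\}$ and $b^J=b_L(\mathcal A_J)$. At $x_t$, the largest constraint value belongs to $\alpha_t$ if $t\in J$ and to $a$ otherwise. By (A.10), it exceeds all others by at least $\delta^2$. Any two coefficients are at most $2\delta$ apart, and

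$$
2\eta\cdot2\delta\,(1+\delta^2)<\delta^2 .
$$

Thus (A.2) holds. By Lemma 3, every row $l$ hit by $x_t$ for $\mathcal A_J$ satisfies

$$
\angle(l,a)\le2\eta\ \text{ if }t\notin J,\qquad 2\eta<\angle(l,a)\le12\eta\ \text{ if }t\in J. \tag{A.11}
$$

**Counting the patterns.** Let $M$ be the number of rows within $12\eta$ of $a$. For each $J$ and $t$, choose the index $\sigma_J(t)$ of a row hit by $x_t$. Record how often each of these $M$ rows is chosen, and call this the *count vector* of $J$.

We claim that the count vector determines $J$. This is the exchange argument for assignments with prescribed capacities (Aurenhammer et al., 1998), in the multiplicative form associated with Oliker's (2007) transport cost.

Suppose that $J\ne J'$ have the same count vector. For every $t$,

$$
\frac{l_{\sigma_J(t)}\cdot x_t}{b^J_{\sigma_J(t)}}\ \ge\ \frac{l_{\sigma_{J'}(t)}\cdot x_t}{b^J_{\sigma_{J'}(t)}}\ >\ 0 .
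$$

By (A.11), the first inequality is strict when $t$ belongs to exactly one of $J$ and $J'$. Multiply over $t$. The products of the denominators agree, because the count vectors agree. Hence

$$
\prod_t l_{\sigma_J(t)}\cdot x_t>\prod_t l_{\sigma_{J'}(t)}\cdot x_t .
$$

Exchanging $J$ and $J'$ gives the opposite strict inequality. This proves the claim.

There are $\binom{T+M-1}{T}$ possible count vectors. This number is the coefficient of $q^T$ in $(1-q)^{-M}$. Taking $q=3/4$ gives

$$
2^T\le\binom{T+M-1}{T}\le(4/3)^T\,4^M,
$$

so $M\ge T/4$. This holds for every $a\in\mathbb S$. Summing over $c\eta^{-(n-1)}$ disjoint caps of radius $12\eta$ proves (8). ∎

### A.6 Proof of Proposition 2

The LICQ statement follows from (b).

For a fixed matrix satisfying (a) and (b), the projection of $u_c$ onto $\{A_Lu\le b\}$ is Lipschitz in $(b,u_c)\in\mathbb R^N_+\times\mathbb R^n$ (Hager, 1979; Wu et al., 2025, proof of Theorem 2). It remains to show that $b_L$ is Lipschitz. Let $\mathcal A$ and $\mathcal A'$ have Hausdorff distance $\varepsilon$.

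For (6), each entry of $\phi$ is $1/\lambda$-Lipschitz. Each entry of $b_L$ therefore changes by at most $\varepsilon/\lambda$.

For (7), the corresponding sets $D$ and $D'$ lie in $(2/\lambda)\mathbb B$. On this ball, the functions $\gamma$ and $\gamma'$ from (1) differ by at most $2\varepsilon/\lambda$. It follows that $D\subseteq(1+2\varepsilon/\lambda)D'$, and symmetrically with $D$ and $D'$ exchanged. Hence $|h_D(l_i)-h_{D'}(l_i)|\le4\varepsilon/\lambda^2$ for every row. ∎
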